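\documentclass{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title[The size of an exact geometric program]
{The size of an exact geometric program for a lower bound on an intersection of cylinders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Positive polynomials, geometric programming, dynamic programming, treewidth}

\begin{abstract}
Let $K\subseteq\R^n$ be an intersection of cylinders $\sum_{i\in I_j}x_i^d\le 1$, $j=1,\dots,m$. When the sets $I_j$ are disjoint, Ghasemi and Marshall compute their lower bound for a polynomial on $K$ by one small geometric program. We ask how large the program must be when the sets overlap, if it is to give their bound exactly and the coefficients of the polynomial are to enter through posynomials. Suppose that every constraint has a variable of its own. If the associated packing polytope is integral, then the least size of such a program is quasi-polynomially related to the least size of a $(\max,+)$ circuit for the packing problem. If the polytope is half-integral, and each constraint and each variable has boundedly many incidences, then the least size lies between $2^{\Omega(w)}$ and $2^{O(w)}n$, where $w$ is the treewidth of the overlap graph. For the row and column constraints on an $r\times r$ array, it is $2^r$ up to a polynomial factor. The lower bounds depend on exactness: for the same objectives, a program of polynomial size attains any prescribed positive relative error.
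\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$ be even, and let $I_1,\dots,I_m$ be nonempty sets with union $[n]:=\{1,\dots,n\}$. Put
\[
g_j:=1-\sum_{i\in I_j}x_i^d,\qquad \g:=(g_1,\dots,g_m),\qquad K_\g:=\{g_1\ge0,\dots,g_m\ge0\}.
\]
For a polynomial $f$ of degree at most $d$, Ghasemi and Marshall \cite{GM1} define a lower bound $f_{\rm gp}$ for $f$ on $\R^n$. In \cite{GM2} they study the resulting lower bound for $f$ on $K_\g$,
\[
s(f,\g):=\sup\Big\{\Big(f-\sum_j\lambda_jg_j\Big)_{\rm gp}:\lambda\in[0,\infty)^m\Big\},
\]
and try to obtain it from a single geometric program. They change the multipliers by a matrix $A$, which replaces the $g_j$ by linear combinations $h_k$. By \cite[Theorem 4.2]{GM2}, the resulting program gives $s(f,\g)$ under three hypotheses. Our systems $\g$ always satisfy two of them, namely condition $(*)$ and $\Delta(-g_j)=\emptyset$. The third is that $h_k(0)\ge0$ for $k\ge1$. It holds when the $I_j$ are disjoint (see also \cite{GLM,GM3}), and it can fail when they overlap.

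Dressler, Iliman and de Wolff \cite{DIW} carried this approach over to circuit polynomials. Relative entropy programming \cite{CS,MCW} handles such multipliers directly, by passing to a larger class of convex programs. Our question is how far \cite[Theorem 4.2]{GM2} can be extended within geometric programming. We allow any auxiliary variables, any real exponents and any number of monomial constraints, and we count only the plus signs in the program. We require that the program give the bound exactly, and that the coefficients of the objective enter through posynomials. Section 2 makes this precise and defines the least number $N(\g)$ of plus signs.

Two kinds of size lower bound are close to this question. Bounds for linear and conic lifts \cite{GPT} give nothing here, because our hard instances are small linear programs. The closest earlier results concern $(\max,+)$ circuits, which model dynamic programming. Jerrum and Snir \cite{JS} proved an exponential bound for the assignment problem, and Korhonen \cite{Ko} proved a bound exponential in the treewidth for independent sets in graphs of bounded degree. These results do not cover geometric programs, whose monomial constraints can solve arbitrary linear programs in the logarithms. For instance, the largest \emph{product} of weights along a perfect matching of $K_{r,r}$ needs no plus sign at all.

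Our principal result, Theorem \ref{main}, limits what this extra power can achieve. Suppose that every constraint has a variable occurring in no other, and that the packing polytope of $\g$ is integral. Then
\[
N(\g)\le L(\g)\le m\,(n+N(\g))^{1+\log_2m},
\]
where $L(\g)$ is the least size of a $(\max,+)$ circuit for the packing problem. Theorem \ref{tw} extends \cite[Theorem 4.2]{GM2} to half-integral systems of small treewidth. It also shows that the exponential dependence on treewidth is necessary for every system of bounded degree in which each constraint has a variable of its own. In Example \ref{assign} each variable occurs in just two constraints, and $N(\g)$ is $2^{\sqrt n}$ up to a polynomial factor. All the lower bounds come from Theorem \ref{partitions}, whose proof uses a transcendence argument. Theorem \ref{approx} shows that they do not extend to approximate computation.

\section{The case of cylinders}

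We first write down the bound of \cite{GM1}. Let $f=\sum f_\alpha\mathbf{x}^\alpha$ have degree at most $d$, and let $f_{d,i}$ be the coefficient of $x_i^d$. Let $\Delta(f)$ be the set of exponents $\alpha$, other than those of $1,x_1^d,\dots,x_n^d$, for which $f_\alpha\mathbf{x}^\alpha$ is not a square. Take a variable $z_{\alpha,i}>0$ for each $\alpha\in\Delta(f)$ and each $i$ with $\alpha_i\ne0$. Put $Z_i:=\sum_\alpha z_{\alpha,i}$ and
\[
\Psi(z):=\sum_{\alpha\in\Delta(f),\,|\alpha|<d}(d-|\alpha|)
\Big[\Big(\frac{f_\alpha}{d}\Big)^d\prod_{\alpha_i\neq0}\Big(\frac{\alpha_i}{z_{\alpha,i}}\Big)^{\alpha_i}\Big]^{1/(d-|\alpha|)}.
\]
Call $z$ \emph{admissible} if the expression in square brackets equals $1$ for every $\alpha\in\Delta(f)$ with $|\alpha|=d$. Then $f(0)-f_{\rm gp}$ is the infimum of $\Psi(z)$ over the admissible $z$ with $Z_i\le f_{d,i}$ for all $i$.

Put $J_i:=\{j:i\in I_j\}$ and $\lambda(J):=\sum_{j\in J}\lambda_j$. A variable $i$ is \emph{private} to the constraint $j$ if $J_i=\{j\}$. The \emph{packing polytope} of $\g$ is
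\[
P:=\Big\{y\in[0,\infty)^n:\sum_{i\in I_j}y_i\le1\text{ for all }j\Big\}.
\]
For $c\in\R^n$ define
\[
\nu(c):=\max_{y\in P}\sum_ic_iy_i=\min\Big\{\sum_j\lambda_j:\lambda\ge0,\ \lambda(J_i)\ge c_i\text{ for all }i\Big\},
\]
the equality being linear programming duality. Subtracting $\sum\lambda_jg_j$ from $f$ lowers $f(0)$ by $\sum\lambda_j$ and raises $f_{d,i}$ by $\lambda(J_i)$. Hence
\begin{equation}\label{formula}
s(f,\g)=f(0)-\inf_{z\text{ admissible}}\big[\Psi(z)+\nu(Z_1-f_{d,1},\dots,Z_n-f_{d,n})\big].
\end{equation}

For the lower bounds we need only the objectives $f_c:=-\sum c_ix_i^d$ with $c\in(0,\infty)^n$. For these, $s(f_c,\g)=-\nu(c)$ is the true minimum on $K_\g$.

A \emph{monomial} is a positive constant times a product of real powers of positive variables. A \emph{posynomial} is a sum of monomials. Consider a geometric program
\begin{equation}\label{gp}
\left\{\begin{array}{ll}
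\text{Minimize}&\phi_0(c,t)\\
\text{s.t.}&\phi_a(c,t)\le1\quad(a=1,\dots,p)
\end{array}\right.
\end{equation}
in finitely many positive unknowns $t$, where the $\phi_a$ are fixed posynomials in $(c,t)$. A monomial equation is a pair of such constraints. Let $V(c)\in[0,\infty]$ be the infimum. We call (\ref{gp}), together with a constant $C\ge0$, a \emph{program for $\g$} if
\[
C-V(c)\le s(f_c,\g)\qquad\text{for all }c\in(0,\infty)^n.
\]
It is \emph{exact at $c$} if equality holds at $c$, and \emph{exact} if it is exact at every $c$. Its number of \emph{additions} is the total number of plus signs in $\phi_0,\dots,\phi_p$. Let $N(\g)$ be the least number of additions in an exact program for $\g$. It is finite, since one may use one constraint for each vertex of $P$.

\begin{rem}\label{model}\

(1) The dependence on $c$ has to be restricted somehow. Otherwise one could compute $\nu(c)$ beforehand and minimize a constant.

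(2) For $f_c$, the canonical matrix $A$ of \cite[Theorem 4.2]{GM2} does not depend on $c$, and it gives a program for $\g$ in our sense.

(3) Replace each $x_i^d$ in $\g$ by $x_i^d+\tilde x_i^d$, and replace $f_c$ by $-2\sum c_i(x_i\tilde x_i)^{d/2}$. The bound is again $-\nu(c)$, so our lower bounds apply to this family too. Here every fixed matrix $A$ allowed in \cite[Theorem 4.1]{GM2} gives a program in our sense, after a constant is added to the objective if necessary.
\end{rem}

\section{Reduction to partitions}

An \emph{exact cover} is a set $M\subseteq[n]$ such that the sets $J_i$, $i\in M$, partition $[m]$. We call these sets the \emph{parts} of $M$. A partition $\pi$ of $[m]$ is \emph{compatible} with $M$ if every part lies in a block of $\pi$. For a nonempty $X\subseteq[m]$, we call $\pi$ \emph{$X$-balanced} if no block contains more than half of $X$.

Let $\Sigma:=\{\lambda\in(0,\infty)^m:\sum\lambda_j=1\}$ and $c_i(\lambda):=\lambda(J_i)$. At $c(\lambda)$ every exact cover has weight $1$, and so is optimal.

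\begin{thm}\label{partitions}
Suppose that a program for $\g$ with $N$ additions is exact at $c(\lambda)$ for all $\lambda$ in a subset of $\Sigma$ of positive measure. Then there is a family of at most $N$ partitions of $[m]$ with the following property. If $X\subseteq[m]$ and $M$ is an exact cover each of whose parts contains less than half of $X$, then some partition in the family is $X$-balanced and compatible with $M$.
\end{thm}

\begin{proof}
We may assume that $m\ge2$ and that an exact cover exists, so that $\nu(c(\lambda))=1$ on $\Sigma$. The three lemmas used in this proof are stated and proved after it.

\emph{Step 1: a normal form.} For a polyhedron $\Pi\subseteq\R^a\times\R^N\times\R^N$, put
\[
\hat\Pi:=\{(u,v,\bar v)\in\Pi: e^{v_k}+e^{\bar v_k}\le1,\ k=1,\dots,N\}.
\]
Call the projection of $\hat\Pi$ to $\R^a$ an \emph{$N$-set}. A posynomial constraint with $l\ge2$ terms can be replaced by $l-1$ constraints with two terms each, using new variables for the partial sums. After taking logarithms, it follows that
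\[
Q:=\{(\log c,\log\theta):\phi_0(c,t)\le\theta\text{ for some feasible }t\}
\]
is an $N$-set. Put $S:=\{u:(u,\log(1+C))\in\overline Q\}$.

On $\overline Q$ we have $C+\nu(c)\le\theta$, so $\nu(e^u)\le1$ on $S$. Also $\log c(\lambda)\in S$ whenever the program is exact at $c(\lambda)$. Apply Lemma \ref{closure} to $Q$ and then to the closed set $S$. After decreasing $N$ if necessary, $S$ is the projection of some $\hat\Pi$ which has a point where all $N$ nonlinear constraints are strict.

\emph{Step 2: multipliers.} Suppose that $\log c(\lambda)\in S$. Choose a point $(\log c(\lambda),v,\bar v)$ of $\hat\Pi$, and put $q_k:=e^{v_k}$ and $\bar q_k:=e^{\bar v_k}$. This one point will serve for all exact covers.

Let $M$ be an exact cover. Then $\sum_{i\in M}e^{u_i}\le1$ on $S$, with equality at $\log c(\lambda)$. By convexity, the chosen point maximizes $\sum_{i\in M}c_i(\lambda)u_i$ over $\hat\Pi$. The Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{Roc} gives $\mu_k^M\ge0$, with $\mu^M_k=0$ unless $q_k+\bar q_k=1$, such that the chosen point maximizes over $\Pi$ the linear function
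\begin{equation}\label{linear}
(u,v,\bar v)\mapsto\sum_{i\in M}c_i(\lambda)u_i-\sum_k\mu_k^M(q_kv_k+\bar q_k\bar v_k).
\end{equation}

All these conditions are definable in the real exponential field. That structure is o-minimal, has definable choice, and has analytic cell decomposition \cite{DM}. So there is an open ball $U\subseteq\Sigma$ on which the choices can be made so that:
\begin{itemize}
\item all $q_k,\bar q_k,\mu_k^M$ are analytic functions of $\lambda$;
\item each $\mu_k^M$ is either identically zero or everywhere positive;
\item the chosen point stays in the relative interior of one face of $\Pi$.
\end{itemize}
Put $A_M:=\{k:\mu_k^M>0\}$. For $k\in A_M$ we have $q_k+\bar q_k=1$ on $U$.

Fix $M$. List the functions $c_i$ $(i\in M)$ and $q_k,\bar q_k$ $(k\in A_M)$ as $y_1,\dots,y_r$. List the corresponding coefficients $c_i$, $-\mu_k^Mq_k$, $-\mu_k^M\bar q_k$ as $b_1,\dots,b_r$. A linear function that is maximized at a relative interior point of a face is constant on that face. Applied to (\ref{linear}), this shows that $\sum_ab_a(\lambda')\log y_a$ is constant on $U$ for each fixed $\lambda'\in U$.

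Let $F$ be the fraction field of the ring of real analytic functions on $U$. By a \emph{derivation} we mean any $\R$-linear derivation $D:F\to F$, with no continuity assumed. For every derivation,
\[
\sum_ab_a\frac{Dy_a}{y_a}=D\Big(\sum_{i\in M}c_i\Big)-\sum_{k\in A_M}\mu_k^MD(q_k+\bar q_k)=0.
\]
Call $\rho\in\mathbb{Z}^r$ a \emph{relation} if $\prod y_a^{\rho_a}$ is constant. By Lemma \ref{ax},
\begin{equation}\label{relations}
(b_1,\dots,b_r)\text{ is an $F$-linear combination of relations.}
\end{equation}

\emph{Step 3: the partitions.} By (\ref{relations}), the vector $(Db_1,\dots,Db_r)$ is also an $F$-linear combination of relations. Hence $\sum_aDb_a\cdot Dy_a/y_a=0$. The terms containing $D\mu^M_k$ cancel, and what remains is
\[
\sum_{i\in M}\frac{(Dc_i)^2}{c_i}=\sum_{k\in A_M}\frac{\mu_k^M}{q_k\bar q_k}(Dq_k)^2 .
\]
The coefficients on the right are positive functions. So a derivation that kills $c_i$ for all $i\in M$ kills $q_k$ for all $k\in A_M$. In characteristic zero, an element killed by all derivations vanishing on a subfield is algebraic over that subfield. Thus $q_k$ is algebraic over $\R(\lambda)$ for $k\in A_M$.

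Let $\partial_{jl}$ be the derivative on $U$ in the direction $e_j-e_l$. For each $k$, the condition $\partial_{jl}q_k=0$ defines an equivalence relation on $[m]$. Let $\pi_k$ be the partition into its classes. It does not depend on $M$. If $j$ and $l$ lie in one part of $M$, then $\partial_{jl}$ kills $c_i$ for all $i\in M$. So $\pi_k$ is compatible with $M$ for all $k\in A_M$.

Let $k\in A_M$, let $Y$ be a block of $\pi_k$, and let $l\in Y$. A derivation $D$ that kills $\lambda_j$ for all $j\notin Y$ agrees with $\sum_{j\in Y}(D\lambda_j)\partial_{jl}$ on $\R(\lambda)$. The two then agree on the algebraic element $q_k$, so $Dq_k=0$. Therefore
\begin{equation}\label{local}
q_k\text{ and }\bar q_k\text{ are algebraic over }\R(\lambda_j:j\notin Y).
\end{equation}

\emph{Step 4: one of the partitions is balanced.} Let $X$ and $M$ be as in the statement. Suppose that for each $k\in A_M$ some block $Y_k$ of $\pi_k$ contains more than half of $X$. Put $T_a:=J_i$ if $y_a$ is $c_i$, and $T_a:=[m]\setminus Y_k$ if $y_a$ is $q_k$ or $\bar q_k$. Each $T_a$ contains less than half of $X$, so no two of them cover $[m]$.

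By (\ref{local}), Lemma \ref{extend} applies in an algebraic closure of $F$, with $E=\mathbb{C}$. In its notation, $\sum_a\rho_a\,\delta_{T_a}y_a/y_a=0$ for every relation $\rho$. Now (\ref{relations}) gives
\[
0=\sum_ab_a\frac{\delta_{T_a}y_a}{y_a}
=\sum_{i\in M}|J_i|-\sum_{k\in A_M}\mu_k^M\,\delta_{[m]\setminus Y_k}(q_k+\bar q_k)=m,
\]
a contradiction. So $\pi_k$ is $X$-balanced for some $k\in A_M$.
\end{proof}

The first lemma is a version of the classical reduction of degenerate geometric programs \cite{DPZ}.

\begin{lemma}\label{closure}
The closure of a nonempty $N$-set $Q$ is an $N'$-set for some $N'\le N$. It is the projection of a set $\hat\Pi$ that has a point where all nonlinear constraints are strict.
\end{lemma}

\begin{proof}
Among all $\hat\Pi$ whose projection has closure $\overline Q$, take one with the least number $N'$ of nonlinear constraints.

Suppose that the $k$th constraint is tight throughout the convex set $\hat\Pi$. The curve $e^v+e^{\bar v}=1$ contains no segment, so $v_k$ and $\bar v_k$ are constant on $\hat\Pi$. The constraint can then be replaced by two linear equations, contrary to minimality. So each nonlinear constraint is strict somewhere, and an average of such points makes all of them strict.

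Suppose that the projection is not closed. Then $\hat\Pi$ contains a sequence in which $u$ converges and $(v,\bar v)$ is unbounded. Since $v,\bar v\le0$, the polyhedron $\Pi$ has a nonzero recession direction $(0,v',\bar v')$ with $v',\bar v'\le0$, say with $v_1'<0$. Replace the first nonlinear constraint by $\bar v_1\le0$. This enlarges $\hat\Pi$.

Let $p$ lie in the enlarged set, let $p_0\in\hat\Pi$, and let $0<\epsilon<1$. Then $(1-\epsilon)p+\epsilon p_0$ lies in the enlarged set and has $\bar v_1<0$. Adding a large multiple of the recession direction moves it into $\hat\Pi$ without changing $u$. So the closure of the projection is unchanged, again contrary to minimality.
\end{proof}

The proof of the second lemma is the argument of Ax \cite{Ax}.

\begin{lemma}\label{ax}
Let $y_1,\dots,y_r$ and $b_1,\dots,b_r$ be analytic on a ball $U$, with all $y_a>0$, and let $F$ be as above. Suppose that $\sum b_a(\lambda')\log y_a$ is constant for each $\lambda'\in U$, and that $\sum b_aDy_a/y_a=0$ for every derivation $D$. Then $b$ is an $F$-linear combination of relations.
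\end{lemma}

\begin{proof}
Let $R$ be the space of $\rho\in\R^r$ for which $\sum\rho_a\log y_a$ is constant, and let $FR\subseteq F^r$ be its $F$-span. Let $W$ be the $F$-space of all $\omega\in FR$ such that $\sum\omega_aDy_a/y_a=0$ for every $D$. The hypotheses give $b\in W$.

Let $\partial$ be a coordinate derivative on $U$, and let $\omega\in W$. Clearly $\partial\omega\in FR$. Applying $\partial$ to $\sum\omega_aDy_a/y_a=0$ gives
\[
0=\sum_a\partial\omega_a\frac{Dy_a}{y_a}+\sum_a\omega_aD\Big(\frac{\partial y_a}{y_a}\Big)+\sum_a\omega_a\frac{[\partial,D]y_a}{y_a}.
\]
The second sum vanishes because $\omega\in FR$. The third vanishes because $[\partial,D]$ is a derivation. Hence $\partial\omega\in W$.

Take the reduced row echelon basis of $W$. A derivative of a basis vector lies in $W$ and vanishes in all pivot positions, so it is zero. Thus $W$ has a basis of real vectors.

Write such a vector as $\sum_l\gamma_l\rho^l$, with $\rho^l\in\mathbb{Z}^r$ and with real $\gamma_l$ linearly independent over $\mathbb{Q}$. Put $Y_l:=\prod_ay_a^{\rho^l_a}$. Then $\sum\gamma_l\,dY_l/Y_l=0$ in the module of differentials $\Omega_{F/\R}$. By \cite[Proposition 4]{Ros}, such an equation with $\mathbb{Q}$-independent constants forces each $Y_l$ to be algebraic over $\R$. So each $Y_l$ is constant, and each $\rho^l$ is a relation.
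\end{proof}

For the last lemma, let $E$ be an algebraically closed field of characteristic zero. Let $\lambda_1,\dots,\lambda_m$ be elements of an algebraically closed extension, with sum $1$, any $m-1$ of which are algebraically independent over $E$. For $T\subsetneq[m]$, let $E_T$ be the algebraic closure of $E(\lambda_j:j\in T)$. Let $\delta_T$ be the unique $E$-derivation of $E_T$ with $\delta_T\lambda_j=1$ for all $j\in T$. It extends $\delta_{T'}$ when $T'\subseteq T$.

\begin{lemma}\label{extend}
Suppose that $T_a\cup T_b\ne[m]$ for all $a,b\in[r]$, that $y_a\in E_{T_a}^\times$, and that $\prod y_a\in E$. Then $\sum_a\delta_{T_a}y_a/y_a=0$.
\end{lemma}

\begin{proof}
We use induction on $r$, for all fields $E$ at once. The case $r=0$ is trivial.

Put $T:=T_r$ and $h:=m-|T|$. Adjoin elements $\xi_j$ $(j\notin T)$ with sum $0$, any $h-1$ of which are algebraically independent over $E(\lambda)$. Let $E'$ be the algebraic closure of $E(\xi)$. The hypotheses remain true over $E'$, and the derivations defined over $E'$ extend those defined over $E$.

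The field of Puiseux series in $1/\tau$ over $E'_T$ is algebraically closed. The substitution
\[
\lambda_j\mapsto\tau\xi_j+\frac{1-\lambda(T)}{h}\qquad(j\notin T)
\]
embeds $E_T(\lambda)$ in this field and fixes $E_T$. Extend the embedding to the algebraic closure of $E(\lambda)$, and let $\eta_a\in E'_T$ be the leading coefficient of the image of $y_a$. Then $\eta_r=y_r$ and $\prod\eta_a=\prod y_a\in E$.

We claim that $\eta_a\in E'_{T\cap T_a}$. Let $p$ be a nonzero polynomial over $E$ in the $\lambda_j$, $j\in T_a$. Take its part of highest total degree in the variables indexed by $T_a\setminus T$, and replace these variables by the corresponding $\xi_j$. The result is nonzero, because $|T_a\setminus T|\le h-1$. So it is the leading coefficient of the image of $p$, and it lies in $E'_{T\cap T_a}$. Now $y_a$ satisfies an equation $\sum_lp_ly_a^l=0$ with such polynomials $p_l$. In its image the terms of highest order in $\tau$ must cancel. This is a nontrivial polynomial equation for $\eta_a$ over $E'_{T\cap T_a}$, which proves the claim.

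The elements $y_a/\eta_a\in E'_{T_a}$, $a<r$, have product $1$. By induction and the claim,
\[
\sum_{a<r}\frac{\delta_{T_a}y_a}{y_a}=\sum_{a<r}\frac{\delta_{T_a}\eta_a}{\eta_a}=\sum_{a<r}\frac{\delta_T\eta_a}{\eta_a}=-\frac{\delta_Ty_r}{y_r}.\qedhere
\]
\end{proof}

\begin{rem}
Taking multipliers for each supporting hyperplane is the idea behind the factorization theorem for lifts \cite{GPT}. The expression $q\otimes q+(1-q)\otimes(1-q)$, which underlies (\ref{relations}), occurs in Cathelineau's work on the functional equation of entropy \cite{Ca}.
\end{rem}

\section{Comparison with dynamic programming}

A \emph{circuit} has inputs $c_1,\dots,c_n$ and gates that form the sum or the maximum of two earlier nodes. Let $L(\g)$ be the least number of gates in a circuit that computes $\nu$ on $[0,\infty)^n$. We first show that a circuit gives a geometric program for every objective $f$.

\begin{thm}\label{circuit}
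Suppose that a circuit with $L$ gates computes $h\nu$ on $[0,\infty)^n$, where $h>0$. Then for every $f$ of degree at most $d$, the bound $s(f,\g)$ is an explicit constant minus the value of a geometric program with $O(L+n+n|\Delta(f)|)$ monomials. Moreover $N(\g)\le L$.
\end{thm}

\begin{proof}
Write $a^{\pm}:=\max\{\pm a,0\}$. Since $\nu(c)=\nu(c_1^+,\dots,c_n^+)$, we can evaluate $\nu$ in (\ref{formula}) by giving the circuit the inputs $(Z_i-f_{d,i})^+$.

Attach a constant $\kappa_a$ and a positive variable $t_a$ to each node $a$. At the $i$th input put $\kappa_a:=f_{d,i}^+$, and require $t_a\ge Z_i+f_{d,i}^-$ and $t_a\ge f_{d,i}^+$. At a gate $a$ with arguments $a',a''$ put $\kappa_a:=\kappa_{a'}+\kappa_{a''}$. For a sum, require $t_a\ge t_{a'}+t_{a''}$. For a maximum, require $t_a\ge t_{a'}+\kappa_{a''}$ and $t_a\ge t_{a''}+\kappa_{a'}$. Zero terms are omitted.

For fixed $z$, induction shows that the infimum of $t_a$ is $\kappa_a$ plus the value of the node $a$, and that these infima are approached simultaneously. Let $o$ be the output node. Let $V$ be the infimum of $\Psi(z)+t_o/h$ subject to these constraints and the admissibility of $z$. By (\ref{formula}),
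\[
s(f,\g)=f(0)+\kappa_o/h-V.
\]
For $f=f_c$, the function $\Psi$, the $Z_i$ and the $\kappa_a$ all vanish, and only the sum gates use an addition.
\end{proof}

\begin{thm}\label{main}
Suppose that every constraint has a private variable and that the vertices of $P$ are integral. Then
\[
N(\g)\le L(\g)\le m\,(n+N(\g))^{1+\log_2m}.
\]
\end{thm}

\begin{proof}
The first inequality is part of Theorem \ref{circuit}. For the second, note that an integral point of $P$ can be completed to an exact cover by private variables. So for $c\ge0$, $\nu(c)$ is the largest weight of an exact cover.

Put $N:=N(\g)$ and take the partitions given by Theorem \ref{partitions}. For $X\subseteq[m]$ we define an expression $\Phi_X(c)$ recursively. Put $\Phi_\emptyset:=0$. For $X\ne\emptyset$, let $\Phi_X$ be the maximum of
\begin{enumerate}
\item[(a)] $c_i+\Phi_{X\setminus J_i}$, for each $i$ with $J_i\subseteq X$ and $|J_i|\ge|X|/2$;
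\item[(b)] $\sum_{Y\in\pi}\Phi_{X\cap Y}$, for each $X$-balanced partition $\pi$ in the family.
\end{enumerate}
An empty maximum is $-\infty$. Alternatives equal to $-\infty$ are deleted, and so are summands $\Phi_\emptyset$.

By induction, $\Phi_X$ is a maximum of sums $\sum c_i$ in which the $J_i$ partition $X$. Thus $\Phi_{[m]}\le\nu$.

Conversely, let $M$ be an exact cover and let $X$ be a union of its parts. We show by induction that
\[
\Phi_X\ge\sum_{i\in M,\ J_i\subseteq X}c_i.
\]
If some part contains at least half of $X$, use (a). Otherwise Theorem \ref{partitions} gives an $X$-balanced $\pi$ compatible with $M$. Each $X\cap Y$ with $Y\in\pi$ is again a union of parts, so we can use (b). Hence $\Phi_{[m]}=\nu$ on $[0,\infty)^n$.

Each $\Phi_X$ has at most $n+N$ alternatives. Each alternative refers to disjoint subsets of $X$ of size at most $|X|/2$. By induction, $\Phi_X$ contains at most $|X|(n+N)^{1+\log_2|X|}$ occurrences of inputs, and so fewer gates than that.
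\end{proof}

\section{Bounds in terms of treewidth}

The \emph{overlap graph} $G$ of $\g$ has vertex set $[m]$, with $j$ and $l$ adjacent when $I_j\cap I_l\ne\emptyset$. Let $w$ be its treewidth.

\begin{thm}\label{tw}\

(1) Suppose that the vertices of $2P$ are integral. Then for every $f$ of degree at most $d$, a geometric program with $O(9^wn+n|\Delta(f)|)$ monomials computes $s(f,\g)$. Also $N(\g)=O(9^wn)$.

(2) Suppose that every constraint has a private variable, that all $|I_j|$ and $|J_i|$ are at most an integer $B\ge2$, and that $w>3B$. Then
\[
N(\g)\ge\exp\big(\lfloor(w-1)/3\rfloor/B^{B+3}\big).
\]
\end{thm}

\begin{proof}
(1) Each $J_i$ is a clique of $G$, so it lies in a bag of a tree decomposition of width $w$. Attach a leaf $i$ to that bag, make the tree binary by duplicating bags, and remove superfluous nodes. We get a rooted binary tree with leaves $1,\dots,n$. For a node $a$, let $\Gamma_a$ be the set of constraints that have both a variable below $a$ and a variable not below $a$. Then $|\Gamma_a|\le w+1$.

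By hypothesis, $2\nu(c)$ is the maximum of $\sum c_iy_i$ over the $y\in\{0,1,2\}^n$ whose loads $\sum_{i\in I_j}y_i$ are all at most $2$. For $\sigma\in\{0,1,2\}^{\Gamma_a}$, let $t_{a,\sigma}$ be the same maximum for the variables below $a$, with load exactly $\sigma_j$ on each $j\in\Gamma_a$. We omit the $\sigma$ that cannot occur.

If $a$ has children $a',a''$, then $t_{a,\sigma}$ is the maximum of $t_{a',\sigma'}+t_{a'',\sigma''}$ over the pairs whose combined loads are at most $2$ and equal $\sigma$ on $\Gamma_a$. There are at most $9^{w+1}$ pairs, and each determines $\sigma$. Since $c\ge0$, zero arguments can be removed. So a circuit with $O(9^wn)$ gates computes $2\nu$, and Theorem \ref{circuit} applies.

(2) We hit separators with a random feasible solution, as in \cite{Ko}. Put $p:=\lfloor(w-1)/3\rfloor\ge B$. We use the following standard fact \cite[Section 11.2]{FG}. A graph of treewidth greater than $3p$ has a set $X$ of $2p+1$ vertices such that, after any $p$ or fewer vertices are deleted, some component contains more than half of $X$. Fix such an $X$ in $G$. Every $J_i$ contains less than half of it.

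Let $\pi$ be $X$-balanced. Call a variable $i$ \emph{split} if $J_i$ meets two blocks of $\pi$. If we delete from $G$ the sets $J_i$ of all split variables, then every component lies in a block. So more than $p$ vertices have been deleted, and there are more than $p/B$ split variables. Each $J_i$ meets $J_{i'}$ for at most $B^2$ indices $i'$. Hence there are at least $p/B^3$ split variables with pairwise disjoint sets $J_i$.

Let each constraint pick one of its variables, uniformly and independently. Select a variable if all of its constraints pick it. Complete the selected variables to an exact cover $M$ by private variables. Each variable is selected with probability at least $B^{-B}$, and these events are independent for pairwise disjoint sets $J_i$. So $\pi$ is compatible with $M$ with probability at most $\exp(-p/B^{B+3})$. By Theorem \ref{partitions}, every outcome $M$ is compatible with one of at most $N(\g)$ fixed $X$-balanced partitions. The bound follows.
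\end{proof}

\begin{exm}\label{assign}
Take an $r\times r$ array of variables, $r\ge3$, and let the $I_j$ be its $r$ rows and $r$ columns. Then $K_\g$ is the intersection of two products of hyperellipsoids, each of which is covered by \cite[Theorem 4.2]{GM2}. We claim that
\[
\binom{r}{\lfloor r/2\rfloor}\le N(\g)\le r2^{r-1}.
\]

Here $\nu(c)$ is the value of the assignment problem. For a set $T$ of columns put $t_T:=\max_{l\in T}(t_{T\setminus\{l\}}+c_{|T|,l})$, with $t_\emptyset:=0$. This recursion computes $\nu$ with at most $r2^{r-1}$ sum gates. The proof of Theorem \ref{circuit} gives the upper bound.

The exact covers are the $r!$ perfect matchings. Let $X$ be the set of row constraints. Suppose that an $X$-balanced partition is compatible with some perfect matching. Then its $a$th block consists of $r_a\le r/2$ rows and equally many columns. It is compatible with exactly $\prod r_a!$ perfect matchings. By log-convexity of the factorial, this number is at most $\lfloor r/2\rfloor!\,\lceil r/2\rceil!$. Theorem \ref{partitions} gives the lower bound. Up to a polynomial factor, this extends the bound of \cite{JS} from circuits to geometric programs.
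\end{exm}

\begin{rem}\

(1) The vertices of $2P$ are integral whenever each variable occurs in at most two constraints, since $P$ is then a fractional matching polytope \cite[Chapter 30]{Sch}.

(2) Fix $B$. Consider a sequence of systems with a private variable in every constraint, with $2P$ integral, and with all $|I_j|,|J_i|\le B$. By Theorem \ref{tw}, it has exact programs of polynomial size if and only if $w=O(\log n)$.

(3) The proof of Theorem \ref{tw} (2) may ignore any variables, as long as one private variable is kept for each constraint. A graph of treewidth $w$ has a subgraph of maximum degree $3$ and treewidth $\Omega(w/\operatorname{polylog}w)$ \cite[Theorem 1.1]{CC}. Suppose that each constraint has a private variable and each variable occurs in at most two constraints. It follows that $\log N(\g)=\Omega(w/\operatorname{polylog}w)$ for large $w$, with no bound on $|I_j|$.

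(4) Some loss in (3) is unavoidable. Let $G$ be the graph of the $h$-dimensional cube, with one variable for each edge and one private variable for each vertex. Then $P$ is integral, and $w$ has order $2^h/\sqrt h$ \cite{CK}. Every matching has at most $2^{h-1}/h$ edges in some coordinate direction. Maximize over that direction and those edges, and recurse on the uncovered vertices of the two halves. This gives $\log L(\g)=O(2^h(\log h)/h)=o(w)$.

(5) A program smaller than the lower bound in Theorem \ref{tw} (2) or Example \ref{assign} is exact at $c(\lambda)$ only for a null set of $\lambda$. So no countable collection of such programs suffices, even if the best one is chosen after $c$ is known.
\end{rem}

\section{Approximate computation}

The lower bounds above fail as soon as any error is allowed. The construction adapts the familiar approximation of exponentials and logarithms by powers; see \cite{BKVH}.

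\begin{thm}\label{approx}
Let $\epsilon>0$. Suppose that $\deg f\le d$ and that $f_{d,i}\le0$ for all $i$. Put $c_i:=Z_i+|f_{d,i}|$, and let $V$ be the value of the geometric program
\[
\left\{\begin{array}{ll}
\text{Minimize}&\Psi(z)+t\\
\text{s.t.}&1+\epsilon c_i/t\le\prod_{j\in J_i}\Lambda_j\quad(i=1,\dots,n),\\
&\Lambda_j\ge1\quad(j=1,\dots,m),\qquad\prod_j\Lambda_j\le1+\epsilon,\\
&z\text{ admissible.}
\end{array}\right.
\]
Then $f(0)-s(f,\g)\le V\le(1+\epsilon)(f(0)-s(f,\g))$. For the objectives $f_c$, this is a program for $\g$ with $n$ additions.
\end{thm}

\begin{proof}
Write $\Lambda_j=(1+\epsilon)^{\lambda_j}$. The monomial constraints on $\Lambda$ say that $\lambda\ge0$ and $\sum\lambda_j\le1$. For $0\le x\le1$,
\[
1+\frac{\epsilon x}{1+\epsilon}\le(1+\epsilon)^x\le1+\epsilon x.
\]
By the second inequality, feasibility implies $c_i\le t\lambda(J_i)$ for all $i$, and so $\nu(c)\le t$.

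Conversely, let $t>(1+\epsilon)\nu(c)$. Then some $\lambda$ as above satisfies $(1+\epsilon)c_i\le t\lambda(J_i)$ for all $i$, and the first inequality gives feasibility. Now apply (\ref{formula}).
\end{proof}

\begin{rem}\

(1) In Example \ref{assign}, $r^2$ additions suffice for every positive relative error, while error zero needs at least $2^r/(r+1)$. The variables $\Lambda_j$ are exponentials of the multipliers. Step 3 of the proof of Theorem \ref{partitions} explains why an exact program cannot imitate them: the terms of the additions it relies on must be algebraic functions of the multipliers.

(2) Our lower bounds concern the size of one program that serves all $c$. They say nothing about the time needed to compute $\nu(c)$, which is polynomial. They also do not cover programs whose exponents depend on $c$, or whose value is corrected by a term depending on $c$.

(3) We leave open whether the exponent $1+\log_2m$ in Theorem \ref{main} can be replaced by a constant, and whether private variables are needed in Theorems \ref{main} and \ref{tw} (2).
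\end{rem}

\end{document}
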